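\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sad}{\mathcal{S}_{\mathit{adw}}}
\newcommand{\Sdw}{\mathcal{S}_{\mathit{dw}}}
\newcommand{\bt}{\bar\tau}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UGES}{\text{UGES}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\title{The Role of the Chattering Bound in Average Dwell-Time Stability\\ of Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

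\begin{document}
\maketitle

\begin{abstract}
Consider a switched linear system with finitely many Hurwitz modes, and let $\tau_N$ be its minimal average dwell-time when the chattering bound equals $N$. Then $\tau_1$ is the minimal dwell-time, and no $\tau_N$ exceeds the best value $\bt$ certified by multiple Lyapunov norms. We describe both ends of this sequence. First, in every dimension and for any number of modes, almost every system which is not stable under arbitrary switching satisfies $\tau_1<\tau_2$. Second, every irreducible system satisfies $\tau_N=\bt-c/N+o(1/N)$ for a finite constant $c\geq 0$. Planar systems show that both results are sharp. We have $\tau_2=\bt$ on an open set of pairs of matrices, whereas $c>0$ on an open set of triples, for which no finite chattering bound reaches $\bt$.
\end{abstract}

\section*{Introduction}

Switching among exponentially stable linear subsystems preserves stability if it is slow enough. Slowness can be imposed on each interval between two switches, through a \emph{dwell-time}~\cite{Morse}, or in the mean, through an \emph{average dwell-time}~\cite{HesMor}. The second constraint has two parameters: the average dwell-time $\tau$ and the \emph{chattering bound} $N$, which limits the size of a burst of switches. In estimates based on multiple Lyapunov functions, $N$ affects the overshoot but not the admissible values of $\tau$. It is therefore usually treated as a harmless constant.

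For dwell-time signals, that is, for $N=1$, there is an exact Lyapunov theory~\cite{Wirth}, along with numerical methods~\cite{GerCol,ChiGug}. For average dwell-time signals, the literature concentrates on conditions which do not involve $N$. These are optimized numerically in~\cite{HafTan,LiuMarCor} and are extended to asymptotic constraints in~\cite{KunCha}. Della Rossa and Tanwani~\cite{DRT} identified the property that such conditions characterize. In the linear case, their converse theorem determines the best average dwell-time $\bt$ that multiple Lyapunov norms can certify. They also gave a planar system which is stable for a certain dwell-time and unstable for the same average dwell-time with $N=2$. The true stability threshold can thus depend on the chattering bound, and we have a sequence
\[
\tau_1\leq\tau_2\leq\tau_3\leq\dots\leq\bt .
\]

This leads us to ask how much stability margin each unit of the chattering bound costs. Is the example of~\cite{DRT} exceptional? Does the sequence become constant and, if it does not, how fast does it approach $\bt$? To our knowledge, that example is the only earlier result which separates two of these thresholds. We obtain the following answers.
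\begin{itemize}
\item For almost every family of Hurwitz matrices, either the system is stable under arbitrary switching, or $\tau_1<\tau_2$ (Theorem~\ref{thm:generic} and Corollary~\ref{cor:generic}). The example therefore shows the typical behavior.
\item For every family of Hurwitz matrices without a nontrivial common invariant subspace, $N(\bt-\tau_N)$ converges to a finite limit $c$ (Theorem~\ref{thm:rate}).
\item The second step need not be strict, since $\tau_2=\bt$ on an open set of planar pairs. On the other hand, $c>0$ on an open set of planar triples. For one triple we compute the whole sequence, which is strictly increasing (Propositions~\ref{prop:collapse}--\ref{prop:open}).
\end{itemize}

Neither theorem assumes that the worst switching signal is periodic. For the first one, we show that long runs of equally spaced switches generically violate the first-order optimality conditions for switching times. For the second one, we rescale a destabilizing signal with a large chattering bound into one with a smaller bound, while almost preserving its normalized transition matrix. Two tools are borrowed from the theory of matrix products: the gluing of products under irreducibility~\cite{Feng}, and the use of an extremal norm to measure how far a product is from optimal~\cite{Bar,Morris,Wirth}.

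Section~\ref{sec:class} defines the thresholds, and Section~\ref{sec:first} collects two consequences of irreducibility. The main results are proved in Sections~\ref{sec:generic} and~\ref{sec:rate}. Section~\ref{sec:planar} treats the planar systems, and Section~\ref{sec:concl} ends with an open question. Two routine proofs are given in the Appendix.

\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $e_j$ for the standard basis vectors and $\one$ for the vector of ones. We set $s_+:=\max\{s,0\}$, and $s/0:=+\infty$ for $s>0$.

\section{Systems, Signals and Thresholds}\label{sec:class}

Let $\cI:=\{1,\dots,m\}$ with $m\geq2$, and let $\cA=(A_1,\dots,A_m)\in(\R^{n\times n})^m$. We study the system
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t),
\end{equation}
where $\sigma$ belongs to the set $\cS$ of piecewise constant, right-continuous maps from $[0,\infty)$ to $\cI$. Its transition matrix from time $0$ to time $t$ is $\Phi_\sigma(t)$. The largest real part of an eigenvalue of the matrices $A_i$ is denoted by $\lambda(\cA)$. The family is \emph{irreducible} if no subspace other than $\{0\}$ and $\R^n$ is invariant under all the $A_i$.

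As in~\cite{DRT}, $N_\sigma(s,t)$ is the number of switching instants in $[s,t)$, where time $0$ counts as a switching instant. An interval between two successive switching instants is called \emph{complete}.

\begin{defn}[Signals]
For real numbers $\tau>0$ and $N\geq1$, let
\[
\Sad(\tau,N):=\Big\{\sigma\in\cS\;\Big|\;N_\sigma(s,t)\leq N+\frac{t-s}{\tau},\ \ \forall\,t\geq s\geq0\Big\},\qquad \Sdw(\tau):=\Sad(\tau,1).
\]
\end{defn}
It is enough to test the inequality when $s$ is a switching instant and $t$ decreases to a switching instant. Hence $\sigma\in\Sad(\tau,N)$ if and only if any $j$ consecutive complete intervals, of total length $T$, satisfy
\begin{equation}\label{eq:runs}
j\tau-T\leq(N-1)\tau .
\end{equation}

\begin{defn}[Thresholds]
Let $\rho<-\lambda(\cA)$ be a real number. System~\eqref{eq:sys} is $\UGES_\rho$ with respect to (w.r.t.) a class of signals if $e^{\rho t}\|\Phi_\sigma(t)\|$ is bounded over all $t\geq0$ and all $\sigma$ in the class. A pair $(\alpha,\tau)$ with $\alpha\geq0$ and $\tau>0$ is \emph{feasible} if there is $M>0$ such that
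\begin{equation}\label{eq:feasible}
\|\Phi_\sigma(t)\|\leq Me^{\alpha\tau N_\sigma(0,t)}e^{-(\rho+\alpha)t},\qquad\forall\,\sigma\in\cS,\ \forall\,t\geq0 .
\end{equation}
We define
\begin{align*}
\tau_N(\cA,\rho)&:=\inf\{\tau>0\mid\text{\eqref{eq:sys} is $\UGES_\rho$ w.r.t. }\Sad(\tau,N)\},\\
\bt(\cA,\rho)&:=\inf\{\tau>0\mid(\alpha,\tau)\text{ is feasible for some }\alpha\geq 0\}.
\end{align*}
\end{defn}

Inequality~\eqref{eq:feasible} is the $\tau\text{-UGEB}_\rho$ property of~\cite{DRT}, where $\bt$ is denoted by $\overline\tau_{min}$. By~\cite[Corollary~1]{DRT} and its proof, $(\alpha,\tau)$ is feasible exactly when there are norms $v_1,\dots,v_m$ with
\[
v_i(e^{tA_i}x)\leq e^{-(\rho+\alpha)t}v_i(x),\qquad v_i(x)\leq e^{\alpha\tau}v_j(x),
\]
for all $i,j$, $x$ and $t\geq0$. The definitions show that $\tau_N$ is nondecreasing in $N$ and in $\rho$, and that $\tau_N\leq\bt<\infty$.

\begin{rem}[Normalization]\label{rem:shift}
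Replacing each $A_i$ by $A_i+\rho I$ reduces any decay rate to $\rho=0$, with Hurwitz matrices. We use this normalization whenever $\rho$ is not displayed, and we then say \emph{bounded} instead of $\UGES_0$. The constant $M_0:=\max_i\sup_{t\geq0}\|e^{tA_i}\|$ is finite, so the last, incomplete interval before time $t$ has no effect on boundedness. Constant signals show that every feasible pair has $\alpha\leq|\lambda(\cA)|$.
\end{rem}

\section{Irreducible Families: Review and First Results}\label{sec:first}

The following gluing property is standard for irreducible sets of matrices, see for example~\cite{Feng}. The version that we need is proved in the Appendix.

\begin{lemma}\label{lem:glue}
Let $\cA$ be irreducible and let $s>0$. There exist $\theta>0$ and a finite set $F$ of products of matrices $e^{tA_i}$, $t\geq s$, such that
\[
\max_{G\in F}\|XGY\|\geq\theta\|X\|\,\|Y\|,\qquad\forall\,X,Y\in\R^{n\times n}.
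\]
In particular, if $\|X\|>1/\theta$, then the products $XG_qX\cdots G_1X$, with $q\geq 1$ and $G_j\in F$, form an unbounded set.
\end{lemma}

As a consequence, a faster decay requires a strictly longer dwell-time. This fact is related to the continuity properties of the growth rate studied in~\cite{Wirth}.

\begin{lemma}\label{lem:strict}
Let $\cA$ be irreducible and let $\rho<\rho'<-\lambda(\cA)$. If~\eqref{eq:sys} is not $\UGES_\rho$ w.r.t.\ $\cS$, then $0<\tau_1(\cA,\rho)<\tau_1(\cA,\rho')$.
\end{lemma}
\begin{proof}
We may assume $\rho=0$. Some transition matrix $X$ has norm larger than $1/\theta$. The unbounded products given by Lemma~\ref{lem:glue} are generated by signals with a common positive dwell-time. Hence $\tau:=\tau_1(\cA,0)>0$.

Let $0<s<\tau$. The system is unbounded w.r.t.\ $\Sdw(s)$, and each complete interval of such a signal splits into pieces with lengths in $[s,2\tau]$. The matrices $e^{tA_i}$, $t\in[s,2\tau]$, thus generate an unbounded semigroup. For every $L$, some product of $L$ of them must therefore have norm at least $1$. Letting $s\to\tau$ with $L$ fixed, we get such a product with all durations in $[\tau,2\tau]$.

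For the family $(A_i+\rho'I)_{i\in\cI}$, the corresponding product has norm at least $e^{\rho'\tau L}$. Let $\theta'$ be the constant of Lemma~\ref{lem:glue} for this family and $s=2\tau$, and choose $L$ with $e^{\rho'\tau L}>1/\theta'$. The norm remains above $1/\theta'$ if all durations are slightly increased. Lemma~\ref{lem:glue} now yields unbounded products with a common dwell-time larger than $\tau$.
\end{proof}

\section{Generic Gap Between Dwell-Time and Average Dwell-Time}\label{sec:generic}

A chattering bound $N>1$ allows one interval to be shortened if a neighboring one is lengthened. We show that this freedom can almost always be used to destabilize the system.

Set $K:=mn^2+1$. A \emph{pattern} is a sequence $\bi=(i_1,\dots,i_K)\in\cI^K$ with $i_j\neq i_{j+1}$ for all $j$. For $t\in\R^K$, let $P_\bi(t):=e^{t_KA_{i_K}}\cdots e^{t_1A_{i_1}}$. The derivative of $P_\bi$ at $t=\one$ in the direction $e_j-e_{j+1}$ is
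\[
G_{\bi,j}(\cA):=e^{A_{i_K}}\cdots e^{A_{i_{j+1}}}\,(A_{i_j}-A_{i_{j+1}})\,e^{A_{i_j}}\cdots e^{A_{i_1}},\qquad 1\leq j<K .
\]

\begin{defn}[Resonance]
The family $\cA$ is \emph{resonant} if there are a pattern $\bi$ and nonzero $x,y\in\R^n$ such that $y^\top G_{\bi,j}(\cA)x=0$ for all $1\leq j<K$.
\end{defn}

These are the switching conditions of Pontryagin's maximum principle for $K$ arcs of unit length. Resonance is unaffected when the same multiple of $I$ is added to every $A_i$. Every reducible family is resonant, as one sees by taking $x$ in a common invariant subspace and $y$ orthogonal to it.

\begin{lemma}\label{lem:resonant}
There is a real-analytic function $\mathcal R\not\equiv0$ on $(\R^{n\times n})^m$ which vanishes at every resonant family.
\end{lemma}
\begin{proof}
Let $V$ be the set of tuples $(G_1,\dots,G_{K-1})$ of complex matrices for which the equations $y^\top G_jx=0$ have a common solution with $x,y\in\mathbb C^n\setminus\{0\}$. Projections along projective varieties are Zariski closed maps~\cite[Chapter~I, \S5]{Sha}, so $V$ is an algebraic set.

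Fix a pattern $\bi$. We construct a \emph{complex} family $\cA^0$ with $(G_{\bi,j}(\cA^0))_j\notin V$. Some mode occurs at least $n^2$ times among $i_1,\dots,i_{K-1}$. We assign to it the matrix $D:=\diag(2,4,\dots,2^n)$, and to all the other modes the matrix $H:=\frac{2\pi\sqrt{-1}}{n}\one\one^\top$. Note that $e^H=I$, and that all entries of $D-H$ are nonzero. If the chosen mode occurs $\nu$ times in $\bi$, and $j<K$ is the position of its $r$-th occurrence, then
\[
G_{\bi,j}(\cA^0)=e^{(\nu-r)D}(D-H)e^{rD}.
\]
Suppose that $x,y\neq 0$ solve the equations, and put $\tilde y:=e^{\nu D}y$. We get
\[
\sum_{p,q=1}^n\tilde y_p\,(D-H)_{pq}\,x_q\,e^{r(2^q-2^p)}=0,\qquad r=1,\dots,n^2 .
\]
The numbers $2^q-2^p$ with $p\neq q$ are distinct and nonzero. By invertibility of Vandermonde matrices,
\[
\tilde y_px_q=0\quad\text{for all }p\neq q,\qquad\text{and}\qquad\sum_p\tilde y_p(D-H)_{pp}x_p=0 .
\]
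The first condition forces $x$ and $\tilde y$ to be multiples of the same $e_p$, which contradicts the second one.

Consequently, some polynomial vanishes on $V$ but not at $(G_{\bi,j}(\cA^0))_j$. Its composition with the map $\cA\mapsto(G_{\bi,j}(\cA))_j$ is a nonzero entire function $\mathcal R_\bi$, which cannot vanish on all real families. We take $\mathcal R:=\prod_\bi|\mathcal R_\bi|^2$.
\end{proof}

\begin{lemma}\label{lem:improve}
Let $\cA$ be a nonresonant family of Hurwitz matrices with $\tau_1=1$. Then $\tau_N>1$ for every real $N>1$.
\end{lemma}
\begin{proof}
By compactness, there is $\eta>0$ such that $\max_j|y^\top G_{\bi,j}x|\geq\eta$ for all patterns and all unit vectors $x,y$. By Taylor's formula, we can fix $\delta\in(0,1)$ with $4K\delta\leq N-1$ and the following property. For all such $\bi,x,y$, there is a vector $\xi$ of the form $\pm(e_j-e_{j+1})$ with
\[
|y^\top P_\bi(\one+\delta\xi)x|\geq|y^\top P_\bi(\one)x|+\eta\delta/2 .
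\]
By continuity, there is $\varepsilon\in(0,\delta)$, independent of $\bi,x,y$, such that the same $\xi$ satisfies
\begin{equation}\label{eq:replace}
\big|y^\top P_\bi\big((1+\varepsilon)\one+\delta\xi\big)x\big|\geq|y^\top P_\bi(t)x|\qquad\text{whenever }\max_j|t_j-1|\leq2K\varepsilon .
\end{equation}
By homogeneity, such a $\xi$ exists for all $x,y\in\R^n$.

The system is unbounded w.r.t.\ $\Sdw(1-\varepsilon)$. Dropping at most $K$ final intervals divides the norm of a transition matrix by at most $M_0^K$. There are thus transition matrices of arbitrarily large norm of the form
\[
X=P_{\bi^Q}(t^Q)\cdots P_{\bi^1}(t^1),
\]
with all durations at least $1-\varepsilon$. Choose unit vectors $x_0,y_0$ with $|y_0^\top Xx_0|=\|X\|$.

Call a block $P_{\bi^q}(t^q)$ \emph{short} if its total duration is less than $K(1+\varepsilon)$. Each duration in a short block lies in $[1-\varepsilon,1+(2K-1)\varepsilon]$. We replace the short blocks one at a time by means of~\eqref{eq:replace}. At each replacement, $x$ is the image of $x_0$ under the current blocks on the right, and $y^\top$ is the product of $y_0^\top$ with the current blocks on the left. The quantity $|y_0^\top Xx_0|$ never decreases in this process.

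At the end, every block lasts at least $K\tau$, where $\tau:=1+\varepsilon$, and every interval lasts at least $1-\delta$. A run of consecutive intervals consists of whole blocks and at most $2K$ further intervals. The left-hand side of~\eqref{eq:runs} is therefore at most $2K(\varepsilon+\delta)\leq N-1\leq(N-1)\tau$. Keeping the last mode forever, we obtain a signal in $\Sad(\tau,N)$. The system is thus unbounded w.r.t.\ this class, and $\tau_N\geq1+\varepsilon$.
\end{proof}

We can now state our first main result.

\begin{thm}\label{thm:generic}
Let $\mathcal R$ be the nonzero analytic function of Lemma~\ref{lem:resonant}, and suppose that $\mathcal R(\cA)\neq0$. For all but countably many $\rho<-\lambda(\cA)$, either system~\eqref{eq:sys} is $\UGES_\rho$ w.r.t.\ $\cS$, or
\[
\tau_1(\cA,\rho)<\tau_N(\cA,\rho)\qquad\text{for every real }N>1 .
\]
\end{thm}
\begin{proof}
The family $\cA$ is nonresonant, hence irreducible. The analytic function $s\mapsto\mathcal R(s\cA)$ is nonzero at $s=1$, so its zero set $E$ is countable. Consider the values of $\rho$ for which the system is not $\UGES_\rho$ w.r.t.\ $\cS$. By Lemma~\ref{lem:strict}, the map $\rho\mapsto\tau_1(\cA,\rho)$ is positive and injective on this set. With countably many exceptions we therefore have $s:=\tau_1(\cA,\rho)\notin E$. Then $s\cA$ is nonresonant, and so is the Hurwitz family $(s(A_i+\rho I))_{i\in\cI}$. The thresholds of the latter are $\tau_N(\cA,\rho)/s$, and Lemma~\ref{lem:improve} applies to it.
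\end{proof}

\begin{cor}\label{cor:generic}
For Lebesgue-almost every $m$-tuple $\cA$ of Hurwitz matrices, there is $\rho>0$ such that either~\eqref{eq:sys} is $\UGES_\rho$ w.r.t.\ $\cS$, or $\tau_1(\cA,\rho)<\tau_2(\cA,0)$. In the second case, for every $\tau$ strictly between these two numbers, the system is exponentially stable w.r.t.\ $\Sdw(\tau)$ and unbounded w.r.t.\ $\Sad(\tau,2)$.
\end{cor}
\begin{proof}
For a fixed class and a fixed $\rho$, the $\UGES_\rho$ families form a countable union of closed sets. Since rational values of $\rho$ and $\tau$ suffice, the set of families for which the alternative fails is Borel. The zero set of $\mathcal R$ is null. By Fubini's theorem, it remains to show that the alternative fails at only countably many Hurwitz points of each line $r\mapsto(A_i+rI)_{i\in\cI}$ with $\mathcal R(\cA)\neq0$.

Discard the exceptional values of $r$ in Theorem~\ref{thm:generic}, the discontinuities of the monotone function $\tau_1(\cA,\cdot)$, and the supremum of the decay rates of $\cA$ w.r.t.\ $\cS$. For any remaining $r<-\lambda(\cA)$ and for small $\rho>0$, either $\cA$ is $\UGES_{r+\rho}$ w.r.t.\ $\cS$, or $\tau_1(\cA,r+\rho)<\tau_2(\cA,r)$. This is the alternative for $(A_i+rI)_{i\in\cI}$.
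\end{proof}

\section{Asymptotic Result for Large Chattering Bounds}\label{sec:rate}

Our second main result concerns the other end of the sequence.

\begin{thm}\label{thm:rate}
Let $\cA$ be irreducible and let $\rho<-\lambda(\cA)$. Write $\tau_N=\tau_N(\cA,\rho)$ and $\bt=\bt(\cA,\rho)$.
\begin{enumerate}
\item The limit $c:=\lim_{N\to\infty}N(\bt-\tau_N)$ exists and is finite.
\item If $\bt>0$, there is $\alpha>0$ such that $(\alpha,\bt)$ is feasible. Moreover, there is $C>0$ such that every feasible pair $(\beta,\tau)$ with $\beta\neq\alpha$ satisfies
\[
\bt-\tau_N\leq C(\tau-\bt),\qquad\forall\,N\geq C/|\beta-\alpha| .
\]
\end{enumerate}
\end{thm}

\begin{rem}[Shape of the feasible set]
Item~2 links the rate of convergence to the line search used to estimate $\bt$ in~\cite{DRT,HafTan}. Let $\tau(\beta)$ be the least $\tau$ for which $(\beta,\tau)$ is feasible. If a one-sided derivative of this function vanishes at $\alpha$, then $c=0$. If $\tau(\beta)-\bt=O(|\beta-\alpha|^2)$ on one side of $\alpha$, then $\bt-\tau_N=O(N^{-2})$.
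\end{rem}

The theorem is trivial when $\bt=0$. In the rest of this section, $\cA$ is irreducible, $\rho=0$ and $\bt>0$. The letter $C$ denotes constants which depend only on $\cA$ and may change from line to line. In order to cut signals without miscounting their switches, we treat a switch as a separate step.

\begin{defn}[Paths]
A \emph{path} $w$ consists of an initial mode and a finite, possibly empty, sequence of steps. A \emph{flow step} keeps the current mode $i$, and has a duration $t\in(0,1]$ and the matrix $e^{tA_i}$. A \emph{jump} selects a new current mode, possibly the same one, and has duration $0$ and the matrix $I$. We denote by $k(w)$ the number of jumps, by $T(w)$ the total duration, and by $\Phi(w)$ the product of the matrices, with later steps on the left. The \emph{size} and the \emph{debt} of $w$ are
\[
\ell(w):=k(w)+T(w),\qquad d_\tau(w):=\tau k(w)-T(w).
\]
The concatenation $ww'$ is defined when $w$ ends in the initial mode of $w'$. If $w=w_1uw_2$, then $w_1$ is a \emph{prefix}, $u$ is a \emph{factor} and $w_2$ is a \emph{suffix} of $w$.
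\end{defn}

The next lemma, proved in the Appendix, expresses the two stability notions in terms of paths.

\begin{lemma}\label{lem:dictionary}
System~\eqref{eq:sys} is bounded w.r.t.\ $\Sad(\tau,N)$ if and only if $\Phi(w)$ is bounded over the paths all of whose factors satisfy $d_\tau\leq N\tau$. A pair $(\beta,\tau)$ is feasible if and only if $e^{-\beta d_\tau(w)}\Phi(w)$ is bounded over all paths.
\end{lemma}

We abbreviate $d:=d_{\bt}$ and $B:=\max\{1,\bt\}$. Each step has size at most $1$, and
\begin{equation}\label{eq:size}
|d(w)|\leq B\ell(w),\qquad(1+\bt)k(w)=\ell(w)+d(w).
\end{equation}
Let $\osc(w)$ be the difference between the largest and the smallest value of $d$ on the prefixes of $w$.

Apply Lemma~\ref{lem:glue} with $s=1$. For each $G\in F$ and each ordered pair of modes, fix a path between these modes whose matrix is $G$. These finitely many paths are called \emph{connectors}.

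\begin{lemma}\label{lem:critical}
Every feasible pair $(\beta,\tau)$ with $\tau\leq\bt+1$ satisfies
\begin{equation}\label{eq:uniform}
\|\Phi(w)\|\leq Ce^{\beta d_\tau(w)}\qquad\text{for all paths }w,
\end{equation}
with $C$ independent of the pair. There is $\alpha>0$ such that $(\alpha,\bt)$ is feasible.
\end{lemma}
\begin{proof}
Let $\Psi:=e^{-\beta d_\tau}\Phi$. Since $\beta\leq|\lambda(\cA)|$ and $\tau\leq\bt+1$, there is $\theta'>0$, independent of the pair, such that any two paths $w,w'$ admit a connector $f$ with $\|\Psi(wfw')\|\geq\theta'\|\Psi(w)\|\|\Psi(w')\|$. If some path had $\|\Psi(w)\|>1/\theta'$, repeating it would make $\Psi$ unbounded. This proves~\eqref{eq:uniform}.

Take feasible pairs converging to some $(\alpha,\bt)$. Passing to the limit in~\eqref{eq:uniform} shows that this pair is feasible. If $\alpha$ were zero, then $(0,\tau)$ would be feasible for every $\tau>0$, contrary to $\bt>0$.
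\end{proof}

Fix this $\alpha$ and set $\widehat\Phi(w):=e^{-\alpha d(w)}\Phi(w)$. Following the construction in~\cite[Corollary~1]{DRT}, define
\[
v_i(x):=\sup\{|\widehat\Phi(w)x|\mid w\text{ starts in mode }i\}.
\]
These are norms with $|x|\leq v_i(x)\leq C|x|$. For paths from mode $i$ to mode $j$, let $\|\cdot\|_*$ denote the operator norm from $v_i$ to $v_j$. By construction, $\|\widehat\Phi(w)\|_*\leq1$. We call $h(w):=-\ln\|\widehat\Phi(w)\|_*$ the \emph{loss} of $w$. It satisfies
\begin{subequations}
\begin{gather}
h(w)\geq0,\qquad h(ww')\geq h(w)+h(w'),\label{eq:h1}\\
\big|\ln\|\Phi(w)\|-\alpha d(w)+h(w)\big|\leq C,\label{eq:h2}\\
h(wfw')\leq h(w)+h(w')+C\quad\text{for a suitable connector }f=f(w,w').\label{eq:h3}
\end{gather}
\end{subequations}
In particular, the loss of a factor never exceeds the loss of the whole path. We first show how a single path gives a lower bound on $\tau_N$.

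\begin{lemma}\label{lem:repeat}
There is $C_0>0$ with the following property. Suppose that
\[
\alpha d(w)-h(w)\geq C_0\qquad\text{and}\qquad\tau:=\bt-\frac{d(w)+C_0}{k(w)}>0 .
\]
Then $\tau_N\geq\tau$ for every $N\geq 1$ with $N\tau\geq\osc(w)+d(w)+2C_0$.
\end{lemma}
\begin{proof}
Using~\eqref{eq:h2}, choose $C_0$ so that the hypothesis implies $\|\Phi(w)\|>1/\theta$, and so that $d\leq C_0$ on all factors of connectors. Note that $d(w)>0$, hence $k(w)\geq1$. By Lemma~\ref{lem:glue}, $\Phi$ is unbounded on the paths $wf_1wf_2\cdots w$. Each block $wf$ satisfies
\[
d_\tau(wf)\leq d(w)+C_0-(\bt-\tau)k(w)=0 .
\]
A factor of such a path either lies within one block, or consists of a suffix of a block, some whole blocks and a prefix of a block. A factor of $w$ has $d\leq\osc(w)$. A suffix and a prefix of $w$ together have $d\leq d(w)+\osc(w)$. Since $d_\tau\leq d$, every factor satisfies $d_\tau\leq\osc(w)+d(w)+2C_0$, and Lemma~\ref{lem:dictionary} concludes the proof.
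\end{proof}

The minimality of $\bt$ provides long paths whose loss and total debt remain bounded.

\begin{lemma}\label{lem:balanced}
For every $L\geq1$ there is a path $b_L$ with
\[
L\leq\ell(b_L)\leq2L+C,\qquad h(b_L)\leq C,\qquad|d(b_L)|\leq B .
\]
\end{lemma}
\begin{proof}
We claim that, for each sign $\varsigma=\pm1$, some path $w_\varsigma$ with size in $[L,L+1]$ has $h(w_\varsigma)<1$ and $\varsigma d(w_\varsigma)>-1$. Suppose that this fails for one sign, and take $\varepsilon\in(0,\alpha)$ with $\varepsilon(1+B(L+1))\leq1$. Every path with size in $[L,L+1]$ has $h\geq1$ or $\varsigma d\leq-1$, and in both cases $h-\varsigma\varepsilon d\geq\varepsilon$. An arbitrary path $w$ splits into at least $k(w)/(L+1)-1$ such pieces and a remainder of size less than $L$. Thus~\eqref{eq:h1} gives
\[
h(w)-\varsigma\varepsilon d(w)\geq\frac{\varepsilon k(w)}{L+1}-2 ,
\]
and~\eqref{eq:h2} gives
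\[
\ln\|\Phi(w)\|\leq(\alpha-\varsigma\varepsilon)d(w)-\frac{\varepsilon k(w)}{L+1}+C .
\]
Hence $(\alpha-\varsigma\varepsilon,\tau)$ is feasible for some $\tau<\bt$. This contradiction proves the claim.

By~\eqref{eq:h3}, some path $w_{+1}fw_{-1}$ has loss at most $C$. Start from its factor $w_{+1}$, append one step at a time until the whole path is reached, and then delete initial steps until $w_{-1}$ remains. The debt starts above $-1$, ends below $1$, and changes by at most $B$ at each move. One of these factors therefore has $|d|\leq B$, and we take it as $b_L$.
\end{proof}

The last ingredient changes the scale of a path while nearly preserving its normalized matrix.

\begin{lemma}\label{lem:rescale}
For every $\delta>0$ there is $C_\delta$ such that, for every path $w$ and every integer $p\geq1$, some path $w'$ with the same initial and final modes satisfies
\[
\|\widehat\Phi(w')-\widehat\Phi(w)\|_*\leq\delta,\qquad\Big|k(w')-\frac{k(w)}p\Big|+\Big|T(w')-\frac{T(w)}p\Big|\leq C_\delta .
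\]
\end{lemma}
\begin{proof}
We begin with the argument of the universal chord theorem. Let $\ell:=\ell(w)$, and let $\kappa:[0,\ell]\to\R$ be the piecewise linear interpolation of the values $\kappa(\ell(w_1))=k(w_1)$, where $w_1$ ranges over the prefixes of $w$. The mean of $\kappa(s+\ell/p)-\kappa(s)$ over the points $s=0,\ell/p,\dots,(p-1)\ell/p$ is $k(w)/p$. By continuity, this value is attained at some $s$. Rounding $s$ and $s+\ell/p$ down to sizes of prefixes, we obtain $w=w_1uw_2$, where $k(u)$ and $T(u)$ are within $2$ of $k(w)/p$ and $T(w)/p$, respectively.

For each pair of modes, the matrices $\widehat\Phi$ of the paths between them form a bounded set. Finitely many of these paths therefore provide a $\delta/2$-net of that set. Replace $w_1$ and $w_2$ by the nearest paths of the corresponding nets. Since all three matrices have norm at most $1$, the product changes by at most $\delta$. The sizes of the paths in the nets are bounded in terms of $\delta$ only.
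\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: The order $1/N$.} Since $\bt>0$, the matrices $\Phi(w)$ are unbounded. By~\eqref{eq:h2}, we can fix a path $z_0$ for which $\alpha d(z_0)-h(z_0)$ is as large as we wish. By~\eqref{eq:h3} and Lemma~\ref{lem:balanced}, we can choose it so that, for every $L$, some path $w=b_Lfz_0$ satisfies $\alpha d(w)-h(w)\geq C_0$. This path has $d(w)\leq C$, $\osc(w)\leq\osc(b_L)+C$ and $k(w)\geq(L-B)/(1+\bt)$. Lemma~\ref{lem:repeat} provides a constant $C_1\geq1$ such that
\begin{equation}\label{eq:basic}
L\geq C_1\ \text{ and }\ N\geq C_1(1+\osc(b_L))\quad\Longrightarrow\quad\bt-\tau_N\leq C_1/L .
\end{equation}
As $\osc(b_L)\leq B(2L+C)$, we conclude that $\bt-\tau_N\leq C/N$.

\emph{Step 2: Proof of Item~2.} The first assertion is part of Lemma~\ref{lem:critical}. For the second one we may assume $\tau-\bt\leq1/C_1$, because otherwise $\bt-\tau_N\leq\bt C_1(\tau-\bt)$. By~\eqref{eq:uniform} and~\eqref{eq:h2}, every factor $u$ of $b_L$ satisfies
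\[
(\alpha-\beta)d(u)\leq C+\beta(\tau-\bt)k(u)\leq C\big(1+(\tau-\bt)L\big).
\]
We apply this to a prefix and to the complementary suffix, whose debts add up to $d(b_L)\in[-B,B]$. It follows that
\[
|\alpha-\beta|\,\big(1+\osc(b_L)\big)\leq C\big(1+(\tau-\bt)L\big).
\]
Now use~\eqref{eq:basic} with $L=1/(\tau-\bt)$, or let $L\to\infty$ if $\tau=\bt$.

\emph{Step 3: Paths with prescribed debt.} It remains to prove that the limit exists. If $\osc(b_L)$ is bounded in $L$, then~\eqref{eq:basic} gives $\tau_N=\bt$ for large $N$, and we are done. We thus assume that it is unbounded. We claim that for every $\Delta\in\R$ there is a path $z$ such that
\begin{equation}\label{eq:corrector}
h(z)\leq C,\qquad|d(z)-\Delta|\leq B,\qquad\text{and every prefix of $z$ has debt between $0$ and $d(z)$.}
\end{equation}
Indeed, for suitable $L$ some prefix of $b_L$ has arbitrarily large $|d|$, and the complementary suffix has a large debt of the opposite sign. If $\Delta>0$, let $z$ be a factor of $b_L$ with $d(z)\geq\Delta$ and with as few steps as possible. Its proper prefixes and suffixes have debt less than $\Delta$, which implies~\eqref{eq:corrector}. The case $\Delta<0$ is symmetric, and for $\Delta=0$ we take an empty path.

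By monotonicity of $\tau_N$, it suffices to consider integer chattering bounds. Let $c_-:=\liminf_NN(\bt-\tau_N)$. Fix $c'\in(c_-,c_-+1)$ and an integer $R\geq1$. Below, $N$ is a large integer, and $O(1)$ denotes quantities bounded in terms of $\cA$ and $R$ only.

\emph{Step 4: A good factor at a much larger scale.} Choose an integer $N'\geq N^2$ such that $\tau':=\bt-c'/N'$ lies in $(0,\tau_{N'})$. By Lemma~\ref{lem:dictionary}, there are paths $w$ with $d_{\tau'}\leq N'\tau'$ on all factors and with $\|\Phi(w)\|$ arbitrarily large. For these paths $k(w)$ is arbitrarily large, since $\|\Phi(w)\|\leq M_0^{k(w)+1}$, and $h(w)\leq\alpha d(w)$ by~\eqref{eq:h2}.

For a prefix $w_1$ of $w$, let $-r(w_1)$ be the minimum of $d_{\tau'}$ over the prefixes of $w_1$. The function $r$ starts at zero and is nondecreasing along $w$. The constraint on the factors gives
\begin{equation}\label{eq:bucket}
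0\leq d_{\tau'}(w_1)+r(w_1)\leq N'\tau' .
\end{equation}
Since $d=d_{\tau'}+c'k/N'$, we obtain
\[
h(w)+\alpha r(w)\leq\alpha\big(N'\tau'+c'k(w)/N'\big).
\]
Split $w$ into $\lfloor k(w)/(RN')\rfloor$ factors with exactly $RN'$ jumps each, and a remainder. Suppose that $k(w)$ is large enough. By~\eqref{eq:h1} and averaging, there is one of these factors, say $u$, for which $h(u)$ plus $\alpha$ times the increase of $r$ along $u$ is at most $\alpha(c'R+1)$. Together with~\eqref{eq:bucket} and~\eqref{eq:size}, this yields
\[
k(u)=RN',\qquad h(u)\leq\alpha(c'R+1),\qquad\osc(u)\leq N'\bt+2c'R+1,\qquad\ell(u)\leq CRN' .
\]

\emph{Step 5: Change of scale.} Let $p:=\lceil N'/N\rceil$, so that $N-1\leq N'/p\leq N$. Split $u$ into $R^2$ pieces of size at most $\ell(u)/R^2+1$. Apply Lemma~\ref{lem:rescale} to each piece, with this $p$ and with $\delta:=e^{-\alpha(c'R+1)}/(2R^2)$. The end modes are preserved, so the new pieces concatenate into a path $u'$. All normalized matrices have norm at most $1$, hence
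\[
\|\widehat\Phi(u')-\widehat\Phi(u)\|_*\leq R^2\delta\leq\tfrac12\|\widehat\Phi(u)\|_* .
\]
At the end of each piece, the debt accumulated along $u'$ is $1/p$ times the one accumulated along $u$, up to $O(1)$. Each new piece has size at most $CN/R+O(1)$, which by~\eqref{eq:size} controls the variation of the debt inside it. Therefore
\[
k(u')=RN+O(1),\qquad h(u')\leq\alpha c'R+C,\qquad\osc(u')\leq(\bt+C/R)N+O(1).
\]

\emph{Step 6: Conclusion.} Take $z$ as in~\eqref{eq:corrector} with $\Delta=c'R+C_2-d(u')$, where $C_2$ is to be chosen. Form $w':=u'fz$ as in~\eqref{eq:h3}. Then
\[
h(w')\leq\alpha c'R+C,\qquad|d(w')-c'R-C_2|\leq C,
\]
with $C$ independent of $C_2$. We can thus fix $C_2$, depending only on $\cA$, so that $\alpha d(w')-h(w')\geq C_0$.

Along $fz$, the accumulated debt stays within $O(1)$ of the interval with endpoints $0$ and $d(u')$. Both endpoints are debts of prefixes of $u'$, so $\osc(w')\leq\osc(u')+O(1)$. Also $k(w')\geq k(u')$. By Lemma~\ref{lem:repeat}, for all large $N$,
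\[
\bt-\tau_{N''}\leq\frac{c'R+C}{RN-O(1)},\qquad\forall\,N''\geq(1+C/R)N .
\]
Given a large $N''$, we take $N=\lfloor N''/(1+C/R)\rfloor$ and find
\[
\limsup_{N''\to\infty}N''(\bt-\tau_{N''})\leq(1+C/R)(c'+C/R).
\]
Letting $R\to\infty$ and then $c'\to c_-$ completes the proof.
\end{proof}

\section{Planar Subsystems Case}\label{sec:planar}

We now show that both theorems are sharp, already for $n=2$. We keep $\rho=0$, since Remark~\ref{rem:shift} transfers the statements to any other decay rate.

\subsection{The chattering bound $2$ can be sufficient}

Theorem~\ref{thm:generic} does not extend to the step from $\tau_2$ to $\tau_3$. To see this we use planar positive systems, whose stability under arbitrary switching is determined by the convex combinations of the modes~\cite{GurShoMas}. The proof follows the idea of the worst-trajectory method, see~\cite{BalBosMas}.

\begin{prop}\label{prop:collapse}
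Let $A_1,A_2\in\R^{2\times2}$ be Hurwitz matrices with positive off-diagonal entries, and suppose that $A_1+A_2$ has a positive eigenvalue. Then $\tau_2=\bt>0$.
\end{prop}
These conditions are open. They hold, for instance, when $A_1=A_2^\top$ has diagonal entries $-1$ and off-diagonal entries $20$ and $0.01$.
\begin{proof}
In mode $i$, a positive solution satisfies $\dot z=f_i(z)$ and $\frac{d}{dt}\ln x_2=g_i(z)$, where $z=x_1/x_2$. Here $g_i$ is affine, and $f_i$ is a strictly concave quadratic with $f_i(0)>0$. Let $z_i$ be the positive root of $f_i$. If $z_1=z_2$, the matrices share a positive eigenvector and $A_1+A_2$ is Hurwitz. We may thus assume $z_2<z_1$. The interval $Z:=(z_2,z_1)$ is forward invariant, and $f_1>0>f_2$ on it.

On the closure of $Z$, set $p:=-f_2/(f_1-f_2)$ and $\Lambda:=pg_1+(1-p)g_2$, and let $U$ be a primitive of $(g_1-g_2)/(f_1-f_2)$. Then $g_i=\Lambda+U'f_i$ for $i=1,2$. Fix $z(0)\in Z$. Since the transition matrices are nonnegative,
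\begin{equation}\label{eq:cohom}
\ln\|\Phi_\sigma(t)\|=\int_0^t\Lambda(z(s))\,ds+O(1),\qquad\text{uniformly in $\sigma$ and $t$.}
\end{equation}

The number $\Lambda(z)$ is the dominant eigenvalue of $A(p):=pA_1+(1-p)A_2$ at $p=p(z)$, with eigenvector $(z,1)^\top$. By uniqueness of the positive eigenvector, $z\mapsto p(z)$ is a bijection onto $[0,1]$. For each $\beta$, the polynomial $p\mapsto\det(A(p)+\beta I)$ has degree at most two. It is not identically zero, as otherwise both eigenvalues of $A(p)$ would be affine in $p$, hence negative. Thus $\Lambda$ takes each value at most twice.

Let $a:=|\lambda(\cA)|$. The function $\Lambda$ is positive somewhere, and it is at most $-a$ at the two ends of $Z$, with equality at one of them. Hence, for $0\leq\beta<a$, the set $Z_\beta:=\{\Lambda\geq-\beta\}$ is a compact subinterval of $Z$. It grows continuously with $\beta$ and approaches an end of $Z$ as $\beta\to a$.

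The measure $d\Theta:=(1/f_1-1/f_2)\,dz$ gives the time needed to cross an interval back and forth, and it has infinite mass near both ends of $Z$. Therefore $\Gamma(\beta):=\int_{Z_\beta}\Lambda\,d\Theta$ decreases strictly and continuously from a positive value to $-\infty$. Let $\alpha$ be its zero, and let $\tau^*:=\Theta(Z_\alpha)/2$.

Over an interval of time spent in mode $i$, the integral of $\Lambda+\alpha$ is at most $\kappa_i:=\int_{Z_\alpha}(\Lambda+\alpha)\,dz/|f_i|$. The modes alternate and $\kappa_1+\kappa_2=2\alpha\tau^*$. By~\eqref{eq:cohom}, the pair $(\alpha,\tau^*)$ is feasible, so $\bt\leq\tau^*$. For $\beta<\alpha$, the periodic signal which sweeps $Z_\beta$ back and forth multiplies a solution by $e^{\Gamma(\beta)}>1$ in each period. By~\eqref{eq:runs}, it belongs to $\Sad(\Theta(Z_\beta)/2,2)$. Letting $\beta\to\alpha$ gives $\tau_2\geq\tau^*$.
\end{proof}

\subsection{The order $1/N$ is attained}

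Consider the irreducible family
\begin{equation}\label{eq:triple}
A_1=\begin{bmatrix}-1&20\\0&-1\end{bmatrix},\qquad A_2=A_1^\top,\qquad A_3=-\tfrac1{10}I+\omega J,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
A destabilizing signal alternates bursts in modes $1$ and $2$ with long rests in the slow mode $3$. Each rest uses one switch, and the chattering bound decides how often a rest is needed. For $i=1,2$ we have
\[
\ln\|e^{t(A_i+I/10)}\|=\psi(t):=\arsinh(10t)-0.9\,t .
\]
The function $\psi$ is strictly concave on $[0,\infty)$. Its maximum $\psi(s_*)\approx2.103$ is attained at $s_*\approx1.107$.

\begin{prop}\label{prop:exact}
For the family~\eqref{eq:triple} with $\omega=0$, and for every integer $N\geq1$,
\begin{equation}\label{eq:exact}
\tau_N=\sup_{k\in\{1,2,\dots\},\ s>0}\ \min\Big\{\frac{10k\,\psi(s)}{k+1},\ \frac{ks}{(k-N+1)_+}\Big\}.
\end{equation}
This sequence is strictly increasing, $\bt=10\psi(s_*)\approx21.03$, and $c=\bt-s_*\approx19.92$.
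\end{prop}
\begin{proof}
Denote the right-hand side by $\tau^\circ$. The choice $k=1$, $s=2$ shows that $\tau^\circ\geq2>s_*$.

Let $\tau>\tau^\circ$, and consider the first $q$ complete intervals of a signal in $\Sad(\tau,N)$, of total length $T$. Take a maximal run of $k$ of these intervals in modes $1$ and $2$, with mean length $s$. By~\eqref{eq:runs}, the second entry of the minimum is at least $\tau$, so the first one is less than $\tau$. By concavity, the sum of $\psi$ over the run is at most $k\psi(s)\leq(k+1)\tau/10$. Distinct runs are separated by intervals in mode $3$. Hence
\[
\ln\|\Phi_\sigma(T)\|\leq\frac{(q+1)\tau-T}{10}\leq\frac{N\tau}{10},
\]
and the system is bounded w.r.t.\ $\Sad(\tau,N)$.

Let now $s_*<\tau<\tau^\circ$. There are $k$ and $s$ with $k\psi(s)>(k+1)\tau/10$ and $k(\tau-s)\leq(N-1)\tau$. We may assume $s\leq\tau$, because $\psi$ decreases after $s_*$. Repeat the cycle made of $k$ intervals of length $s$, followed by one interval of length $(k+1)\tau-ks$ in mode $3$. On the intervals of length $s$, let the modes $1$ and $2$ alternate throughout. This signal satisfies~\eqref{eq:runs}. Since $e^{sA_2}=(e^{sA_1})^\top$, the logarithm of the spectral radius over two cycles is $2(k\psi(s)-(k+1)\tau/10)>0$. This proves~\eqref{eq:exact}.

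Since $10\psi(s)<5$ for $s\geq5$, we have $\tau_1=\sup_s\min\{10\psi(s),s\}\leq5$. The choice $k=1$, $s=s_*$ gives $\tau_2>10$. In~\eqref{eq:exact} only bounded values of $s$ matter, and as $k\to\infty$ the supremum over $s$ tends to $\tau_1$. For $N\geq2$ the supremum is therefore attained at some $(k_N,s_N)$. The pair $(k_N+1,s_N)$ gives a strictly larger value for $N+1$, so the sequence is strictly increasing.

Formula~\eqref{eq:exact} and Theorem~\ref{thm:rate} give $\bt=\lim_N\tau_N=10\psi(s_*)$. The choice $s=s_*$ and $k=\lfloor(N-1)\bt/(\bt-s_*)\rfloor$ yields $\bt-\tau_N\leq(\bt-s_*)/(N-1)$. Conversely, $s_N\to s_*$, and for large $N$
\[
k_N\leq\frac{(N-1)\tau_N}{\tau_N-s_N},\qquad\bt-\tau_N\geq\frac{\bt}{k_N+1}.
\]
Hence $c=\bt-s_*$.
\end{proof}

The positivity of $c$ does not rely on the symmetries of this example.

\begin{prop}\label{prop:open}
Every triple in some neighborhood of the family~\eqref{eq:triple} with $\omega=1$ is irreducible and has $c\geq5$. In particular, it satisfies $\tau_N<\bt$ for all $N$.
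\end{prop}
\begin{proof}
For a nearby triple, the pair $(A_1,A_2)$ is still irreducible, and $A_3$ has eigenvalues $-a\pm\omega'\sqrt{-1}$ with $(a,\omega')$ close to $(0.1,1)$. The set $\Sigma:=\{e^{t(A_i+aI)}\mid i=1,2,\ t\geq0\}$ is bounded and irreducible. Let $\mu$ be its joint spectral radius. By~\cite{Bar,BerWan}, such a set has an extremal norm, that is, a norm $v$ with $\|S\|_v\leq\mu$ for all $S\in\Sigma$.

Put $X:=e^{A_1+aI}$ and $Y:=e^{A_2+aI}$. The number $\mu$ lies between the square root of the spectral radius of $XY$ and $\sup_{S\in\Sigma}\|S\|$. For the unperturbed triple, these bounds are $e^{\psi(1)}>8$ and $e^{\psi(s_*)}<9$. In a small neighborhood we thus have $8<\mu<9$, $a<0.103$ and $\tau^*:=\ln\mu/a>20$.

The matrices $I,X,Y,XY$ form a basis of $\R^{2\times2}$, and their $v$-norms are at most $1,\mu,\mu,\mu^2$. For the unperturbed triple,
\[
J=\frac{e^{0.9}}{20}(X-Y),\qquad e^{t(A_1+aI)}=e^{-0.9t}\big((1-t)I+te^{0.9}X\big),
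\]
and likewise for $A_2$ and $Y$. The triangle inequality bounds the $v$-norm of the first matrix by $0.247\mu$, and that of the second by $0.15\mu$ when $t\geq5$. The coordinates of $J':=(A_3+aI)/\omega'$ and of $e^{t(A_i+aI)}$, $i=1,2$, in this basis depend continuously on the triple, uniformly in $t$. Moreover, $e^{t(A_3+aI)}=\cos(\omega't)I+\sin(\omega't)J'$. In a small neighborhood we therefore have, for all three modes,
\begin{equation}\label{eq:long}
\|e^{t(A_i+aI)}\|_v\leq\mu\quad\text{for }t\geq0,\qquad\|e^{t(A_i+aI)}\|_v\leq\mu/2\quad\text{for }t\geq5 .
\end{equation}

We show that $\bt\geq\tau^*$. For each $k$, some product of $k$ elements of $\Sigma$ has $v$-norm larger than $\mu^k/2$. By~\eqref{eq:long}, its total duration $T$ is at most $5k$. If $(\beta,\tau)$ is feasible, then $\beta\leq a$ and
\[
a(k\tau^*-T)\leq\beta(k\tau-T)+O(1)\qquad\text{as }k\to\infty .
\]
The left-hand side tends to infinity. Hence $k\tau-T>0$ for large $k$, and we may replace $\beta$ by $a$. It follows that $\tau\geq\tau^*$.

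Finally, let $N$ be so large that $\tau:=\tau^*-5/N\geq20$, and let $\sigma\in\Sad(\tau,N)$. By~\eqref{eq:runs}, at most $\frac43(N-1)$ consecutive complete intervals can be shorter than $5$. Among the first $q$ complete intervals, at least $\frac{3q}{4N}-1$ thus have length $5$ or more. Their total length is $T\geq(q-N+1)\tau$, so~\eqref{eq:long} gives
\[
\ln\|\Phi_\sigma(T)\|_v\leq\frac qN\Big(5a-\frac34\ln2\Big)+a(N-1)\tau+\ln2 .
\]
Since $5a<\frac34\ln2$, the system is bounded w.r.t.\ $\Sad(\tau,N)$. Hence $\tau_N\leq\bt-5/N$ for all large $N$.
\end{proof}

\begin{rem}[On the hypotheses]
The exceptional set in Corollary~\ref{cor:generic} contains irreducible families with $\tau_1>0$. Take the pair $(A_1,A_2)$ of~\eqref{eq:triple}, and let $t_0\approx4.5$ be the positive zero of the concave function $\phi(t):=\ln\|e^{tA_1}\|$. Periodic switching gives $\tau_1\geq t_0$, while the tangent inequality $\phi(t)\leq|\phi'(t_0)|(t_0-t)$ gives $\bt\leq t_0$. All the thresholds of this pair coincide.

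Irreducibility cannot be dropped from Theorem~\ref{thm:rate}. Replacing these two matrices by $\diag(A_i,-\varepsilon)$ leaves every $\tau_N$ unchanged. However, a feasible pair must then satisfy $\beta\leq\varepsilon$ and $\beta\tau\geq\phi(1)>0$, so that $\bt\geq\phi(1)/\varepsilon$.
\end{rem}

\section{Conclusions}\label{sec:concl}

Section~\ref{sec:planar} exhibits two behaviors which persist under perturbation. We do not know whether they are the only typical ones.

\begin{question}
Is it true that, for almost every family of Hurwitz matrices, either $\tau_N=\bt$ for some finite $N$, or $c>0$?
\end{question}

In summary, the chattering bound affects the stability threshold of a switched linear system, and not only its overshoot. For almost every system that needs a dwell-time, allowing bursts of two switches already raises the threshold. For irreducible systems, multiple Lyapunov norms overestimate the threshold for the chattering bound $N$ by $c/N+o(1/N)$, and the constant $c$ is positive on an open set of systems.

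\appendix
\section{Gluing of Products and Encoding of Signals}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let $\mathcal P$ be the set of all products of matrices $e^{tA_i}$ with $t\geq s$, and let $x\neq0$. The span $W$ of $\mathcal Px$ is nonzero. Each $e^{tA_i}$ with $t\geq s$ maps $W$ into itself, hence onto itself. So does $e^{(t-s)A_i}$, and differentiation gives $A_iW\subset W$. By irreducibility, $W=\R^n$.

Thus every pair of unit vectors $x,y$ admits some $G\in\mathcal P$ with $y^\top Gx\neq0$. By compactness, there are a finite set $F\subset\mathcal P$ and $\theta>0$ such that $\max_{G\in F}|y^\top Gx|\geq\theta|x||y|$ for all $x,y$. We apply this to $x=Y\xi$ and $y=X^\top\zeta$, where the unit vectors $\xi,\zeta$ satisfy $|x|=\|Y\|$ and $|y|=\|X\|$. This proves the inequality. By induction, some product $XG_qX\cdots G_1X$ has norm at least $(\theta\|X\|)^q\|X\|$, which gives the last assertion.
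\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
For $t>0$, the restriction of a signal $\sigma$ to $[0,t)$ defines a path with duration $t$, matrix $\Phi_\sigma(t)$ and $N_\sigma(0,t)-1$ jumps. If $\sigma\in\Sad(\tau,N)$, a factor running from time $s$ to time $s'$ contains at most $\lim_{r\downarrow s'}N_\sigma(s,r)\leq N+(s'-s)/\tau$ jumps, so its debt $d_\tau$ is at most $N\tau$. This proves the ``if'' part of both statements.

Conversely, a path $w$ defines a signal $\sigma$, obtained by keeping its final mode forever. The positive switching instants of $\sigma$ are among the times of the jumps. Hence $\Phi_\sigma(T(w))=\Phi(w)$ and $N_\sigma(0,T(w))\leq k(w)+1$, which proves the statement on feasibility.

Suppose now that all factors of $w$ satisfy $d_\tau\leq N\tau$. Before $w$, let the signal stay in the initial mode $i$ for a time $\tau$. The resulting signal satisfies the average dwell-time inequality for $s>0$. For $s=0$, we have $N_\sigma(0,t)\leq1$ if $t\leq\tau$, and $N_\sigma(0,t)\leq1+N+(t-\tau)/\tau=N+t/\tau$ otherwise. The signal thus belongs to $\Sad(\tau,N)$. Since $\Phi(w)=\Phi_\sigma(\tau+T(w))e^{-\tau A_i}$, boundedness w.r.t.\ this class implies boundedness of $\Phi(w)$.
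\end{proof}

\end{document}
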